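\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}

\title{MASLA: A Short Proof of Geometric Ergodicity\\ for Nonsmooth Nonconvex Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Metropolis-adjusted subdifferential Langevin algorithm (MASLA) samples from densities whose potential need be neither smooth nor convex. Ning proved that it is geometrically ergodic for Lipschitz perturbations of a positive-definite quadratic. We give a short, self-contained proof of the full theorem. The main step is to subtract one fixed measure from the transition kernel at every state, even where the difference is not positive. The resulting signed kernel contracts a weighted supremum norm, as a two-line estimate shows, and its iterates agree with those of the chain up to additive constants. The proof needs no irreducibility, recurrence, aperiodicity or coupling, and it quotes no theorem about Markov chains. It also covers locally bounded perturbations that are subquadratic in the potential and sublinear in the drift.
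\end{abstract}

\section{Introduction}
\label{sec:intro}
A Metropolis--Hastings (MH) sampler preserves its target $\pi\propto e^{-U}$ by construction, but its speed of convergence has to be proved. \citet{ning2025} introduced MASLA, which runs the Metropolis-adjusted Langevin algorithm (MALA) with a generalized derivative in place of $\nabla U$. The main result of that paper, Theorem~4.3, concerns $U(x)=\frac12x^\top Hx+g(x)$ with $H$ positive definite and $g$ Lipschitz. It gives geometric convergence in the norm weighted by $1+\|x\|^2$, from every starting point and for every step size $0<\gamma<2/\|H\|_{\mathrm{op}}$. We prove the whole statement from first principles.

\paragraph{The existing proof.}
Ning's argument, the only proof of the theorem known to us, has three parts. One expands the log MH ratio exactly, bounds the remainder term by term, and truncates the noise to reach a drift inequality. Another establishes irreducibility, Harris recurrence, aperiodicity and a minorization. The convergence rate itself is then imported from the geometric drift theorem for petite sets \citep[Theorem~15.2.4]{douc2018}.

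\paragraph{Related approaches.}
Deriving a drift inequality for MALA from its acceptance behavior in the tails goes back to \citet{roberts1996}. \citet{durmus2022} carry this out for small steps and $C^2$ potentials that have bounded Hessian and are strongly convex outside a ball. For subgradient proposals, \citet{liu2026} obtain explicit spectral gaps under strong log-concavity, again for small steps. These results do not cover Ning's theorem.

The passage from drift and minorization to a rate is known as Harris' theorem, and the shortest proofs we know could replace the citation in Ning's argument. \citet[Lemma~2.1 and Theorem~3.1]{hairer2011} tune a constant in the weight, identify a Lipschitz seminorm with a quotient norm, and estimate the kernel at pairs of states. \citet[Lemma~3.1 and Theorem~3.2]{canizo2023} split a measure of mass zero into its positive and negative parts, derive a conditional contraction in total variation, and combine it with the drift through a case distinction or a $2\times2$ recursion. Another tradition removes the minorizing measure on a small set only, and continues with renewal theory \citep{nummelin1984} or spectral theory \citep{herve2020}.

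\paragraph{Our approach and contributions.}
We keep Ning's observation that rejections become rare in the tails, and the resulting drift bound. We also borrow the tuned weight of Hairer and Mattingly, and Doeblin's classical idea of subtracting a common measure. The simplifications are the following.
\begin{itemize}
\item \textbf{A contraction checked at one state.} We subtract the common measure everywhere and allow the kernel to become signed. A single pointwise inequality, \eqref{eq:key}, then replaces the recurrence theory and the drift theorem. It involves no pair of states, no decomposition of measures and no second norm. We are not aware of an earlier use of this device.
\item \textbf{Only the leading term of the MH ratio.} We fix the noise and send the state to infinity. The perturbation is then negligible, so no remainder formula or truncation is needed.
\item \textbf{Weaker hypotheses.} The argument sees only the growth of the perturbation. Lipschitz continuity and conservativity can be dropped at no cost.
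\end{itemize}

\section{Motivation: why give up positivity?}
\label{sec:motivation}
Suppose that a Markov kernel satisfies $P(x,\cdot)\geq\eta$ for all $x$, where $\eta$ is a nonzero measure. Doeblin's argument rests on two properties of the operator
\[
Tf:=Pf-\eta(f).
\]
It contracts the supremum norm, being a positive kernel of mass less than one. It also differs from $P$ only by a constant, and constants disappear from $P^nf(x)-\pi(P^nf)$.

For a Langevin sampler, the minorization is available only for $x$ in a bounded set $C$. Subtracting $\eta$ on $C$ alone keeps positivity but destroys the second property. We keep the second property instead. Measured against a weight $W$, the subtraction gains $\eta(W)$ on $C$ and loses at most $\eta(W)$ off $C$. The drift inequality behaves in the opposite way: it loses a bounded amount near the origin and gains an arbitrarily large amount far away. It remains to make the two effects cancel.

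\section{Asymptotically quadratic potentials and the MASLA kernel}
\label{sec:kernel}
Let $H$ be a symmetric positive-definite $d\times d$ matrix with extreme eigenvalues $h_-\leq h_+$, and put
\[
U(x)=\tfrac12x^\top Hx+g(x),\qquad \beta(x)=Hx+v(x),\qquad V(x)=1+\|x\|^2 .
\]
We assume that $g:\RR^d\to\RR$ and $v:\RR^d\to\RR^d$ are Borel, and that for each $\delta>0$ there is $c_\delta<\infty$ with
\begin{equation}
\label{eq:growth}
|g(x)|\leq\delta\|x\|^2+c_\delta,\qquad \|v(x)\|\leq\delta\|x\|+c_\delta,\qquad x\in\RR^d .
\end{equation}

\begin{remark}
\label{rem:ning}
In \citet{ning2025}, $g$ is $L$-Lipschitz and $v$ is a Borel selection from a conservative field for $g$, in the sense of \citet{bolte2021}, whose values have norm at most $B$. Then $|g(x)|\leq|g(0)|+L\|x\|$ and $\|v(x)\|\leq B$ at every point, so \eqref{eq:growth} holds.
\end{remark}

Fix a step size $\gamma>0$. From the state $x$, MASLA proposes
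\[
Y=x-\gamma\beta(x)+\sqrt{2\gamma}\,Z,\qquad Z\sim N(0,I_d).
\]
The density $q(x,y)$ of $Y$ is a fixed multiple of $\exp(-\|y-x+\gamma\beta(x)\|^2/(4\gamma))$. The log MH ratio, the acceptance probability and the rejection probability are
\[
\ell(x,y)=U(x)-U(y)+\log\frac{q(y,x)}{q(x,y)},\qquad
\alpha=1\wedge e^{\ell},\qquad
r_\gamma(x)=1-\mathbb E\,\alpha(x,Y).
\]
These functions are Borel. With $p=q\alpha$, the transition kernel is
\begin{equation}
\label{eq:kernel}
R_\gamma(x,dy)=p(x,y)\,dy+r_\gamma(x)\,\delta_x(dy).
\end{equation}
The next facts are standard for MH kernels; compare \citet[Lemma~1.2]{mengersen1996}. Appendix~\ref{app:kernel} verifies them.

\begin{proposition}[Invariance and minorization]
\label{prop:kernel}
The probability measure $\pi(dx)\propto e^{-U(x)}dx$ is well defined, $\pi(V)<\infty$, and $\pi R_\gamma=\pi$. For every ball $C$ there is $\epsilon>0$ such that $R_\gamma(x,\cdot)\geq\epsilon\nu$ for all $x\in C$, where $\nu$ is the uniform distribution on $C$.
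\end{proposition}

\section{Convergence guarantees}
\label{sec:convergence}
For a signed measure $\xi$, write $\|\xi\|_V=\sup\{|\xi(f)|: f\text{ Borel},\ |f|\leq V\}$.

\subsection{Contraction of a signed kernel}
The following form of Harris' theorem expresses the cancellation described in Section~\ref{sec:motivation}. Here $V$ may be any finite Borel function with $V\geq1$.

\begin{proposition}[Signed-kernel contraction]
\label{prop:contraction}
Let $P$ be a Markov kernel, and let $\pi$ and $\nu$ be probability measures that integrate $V$, with $\pi P=\pi$. Suppose that for some set $C$ and constants $\theta\in(0,1)$ and $b,\epsilon>0$,
\begin{equation}
\label{eq:hyp}
\begin{aligned}
PV(x)&\leq\theta V(x)+b\quad\text{and}\quad P(x,\cdot)\geq\epsilon\nu, &\qquad& x\in C,\\
PV(x)&\leq\theta V(x)-b, && x\notin C.
\end{aligned}
\end{equation}
Set $K=b/\epsilon$, $W=K+V$ and $\rho=(K+\theta)/(K+1)<1$. Then, for all $x$ and $n\geq0$,
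\[
\|P^n(x,\cdot)-\pi\|_V\leq\rho^n\bigl(W(x)+\pi(W)\bigr).
\]
\end{proposition}

\subsection{Geometric ergodicity for asymptotically quadratic potentials}

\begin{theorem}[MASLA geometric ergodicity]
\label{thm:main}
Assume \eqref{eq:growth} and let $0<\gamma<2/h_+$. Then $\pi$ is well defined, and for some $M_\gamma<\infty$ and $\rho_\gamma\in(0,1)$,
\begin{equation}
\label{eq:rate}
\|R_\gamma^n(x,\cdot)-\pi\|_V\leq M_\gamma(1+\|x\|^2)\rho_\gamma^n,\qquad x\in\RR^d,\quad n\geq0 .
\end{equation}
Moreover, with $a_\gamma=\|I_d-\gamma H\|_{\mathrm{op}}$,
\begin{equation}
\label{eq:tails}
\lim_{\|x\|\to\infty}r_\gamma(x)=0,\qquad
\limsup_{\|x\|\to\infty}\frac{R_\gamma V(x)}{V(x)}\leq a_\gamma^2<1 .
\end{equation}
\end{theorem}

By Remark~\ref{rem:ning}, this contains Theorem~4.3 of \citet{ning2025}, with the same step sizes and weight. No selection and no starting point is excluded, whether or not $U$ is differentiable there.

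\paragraph{Proof outline.}
For fixed noise, the log MH ratio is a positive-definite quadratic form in $x$ up to $o(\|x\|^2)$. Bounded convergence gives $r_\gamma\to0$, and the drift bound follows. Thus $R_\gamma V-\theta V\to-\infty$ for $\theta\in(a_\gamma^2,1)$, and \eqref{eq:hyp} holds with $C$ a large ball. Appendix~\ref{app:convergence} contains the complete proofs of both results.

\paragraph{An example outside the Lipschitz class.}
Take $g(x)=-\|x\|_1-\|x\|^{3/2}$ and let $v$ be any Borel selection from its Clarke subdifferential. The potential is nonsmooth and nonconvex, $g$ is not Lipschitz, and $v$ is unbounded. Since $\|v(x)\|\leq\sqrt d+\frac32\|x\|^{1/2}$, Theorem~\ref{thm:main} still applies for all $0<\gamma<2/h_+$.

\section{Conclusion}
Geometric ergodicity of MASLA follows from the leading term of the MH ratio and one pointwise bound on a signed kernel. The latter uses nothing specific to Langevin proposals, not even reversibility, so it is available for other samplers that satisfy \eqref{eq:hyp}. As in Ning's theorem, the constants depend on the target, the dimension and the step size, and we have not tried to optimize them.

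\appendix
\section{Full proofs}

\subsection{Invariance and minorization}
\label{app:kernel}
\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
By \eqref{eq:growth}, $U(x)-\frac14h_-\|x\|^2$ is bounded below, so $\pi$ is well defined and $\pi(V)<\infty$. Denote its density by $\pi$ as well. The function
\[
\pi(x)p(x,y)=\min\{\pi(x)q(x,y),\,\pi(y)q(y,x)\}
\]
is symmetric, so its integral in $x$ is $\pi(y)(1-r_\gamma(y))$. By \eqref{eq:kernel}, this gives $\pi R_\gamma=\pi$. Finally, $U$ and $\beta$ are bounded on a ball $C$, so $p$ has a positive lower bound on $C\times C$, which is the minorization.
\end{proof}

\subsection{Convergence of MASLA}
\label{app:convergence}
\begin{proof}[Proof of Proposition~\ref{prop:contraction}]
Let $\eta=b\nu/\nu(W)$. Then $\eta(W)=b$, and $\eta\leq\epsilon\nu$ because $\nu(W)\geq K$. Define $Tf=Pf-\eta(f)$ and suppose $|f|\leq W$. On $C$ the measure $P(x,\cdot)-\eta$ is nonnegative, and off $C$ we use the triangle inequality. Since $PW=K+PV$, \eqref{eq:hyp} gives
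\begin{equation}
\label{eq:key}
|Tf(x)|\leq
\left\{\begin{array}{ll}
PW(x)-b, & x\in C\\[2pt]
PW(x)+b, & x\notin C
\end{array}\right\}
\leq K+\theta V(x)\leq\rho W(x),
\end{equation}
where the last step uses $V\geq1$. By linearity and iteration, $|T^nf|\leq\rho^nW$. As $P$ fixes constants, induction shows that $P^nf-T^nf$ is constant. Together with $\pi(f)=\pi(P^nf)$, this yields
\[
|P^nf(x)-\pi(f)|=|T^nf(x)-\pi(T^nf)|\leq\rho^n\bigl(W(x)+\pi(W)\bigr).
\]
This applies in particular whenever $|f|\leq V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $A=I_d-\gamma H$ and $G=I_d-A^2=2\gamma H-\gamma^2H^2$. The step-size condition gives $a_\gamma<1$, so $G$ is positive definite. The matrices $A$, $G$ and $H$ commute.

Fix $z\in\RR^d$, let $y=Ax-\gamma v(x)+\sqrt{2\gamma}\,z$ be the corresponding proposal, and send $\|x\|\to\infty$. By \eqref{eq:growth}, $y=Ax+o(\|x\|)$, and hence $g(y)=o(\|x\|^2)$ and $v(y)=o(\|x\|)$. Therefore
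\begin{align*}
\ell(x,y)&=U(x)-U(y)-\frac{\|x-Ay+\gamma v(y)\|^2}{4\gamma}+\frac{\|z\|^2}{2}\\
&=\frac12x^\top HGx-\frac{\|Gx\|^2}{4\gamma}+o(\|x\|^2)
=\frac{\gamma}{4}(Hx)^\top G\,(Hx)+o(\|x\|^2)\longrightarrow+\infty .
\end{align*}
So $\alpha(x,y)\to1$ for each $z$, and $r_\gamma(x)\to0$ by bounded convergence. Since $p\leq q$,
\[
R_\gamma V(x)\leq\mathbb E\,V(Y)+r_\gamma(x)V(x)
=1+2\gamma d+\|Ax-\gamma v(x)\|^2+r_\gamma(x)V(x).
\]
The right side is bounded on balls and is at most $(a_\gamma^2+o(1))V(x)$ at infinity. This proves \eqref{eq:tails}.

Now fix $\theta\in(a_\gamma^2,1)$. The function $R_\gamma V-\theta V$ is bounded on balls and tends to $-\infty$. It is therefore at most some $b>0$ everywhere, and at most $-b$ outside some ball $C$. Proposition~\ref{prop:kernel} supplies $\pi$, $\nu$ and $\epsilon$ for this ball, so Proposition~\ref{prop:contraction} applies to $P=R_\gamma$. As $V\geq1$, it gives \eqref{eq:rate} with $\rho_\gamma=\rho$ and $M_\gamma=1+2K+\pi(V)$.
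\end{proof}

\end{document}
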